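# A square-root law for the interaction order of deficit gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate limit set can be built from bivariate ones by subtracting one deficit per pair from the gauge of independence, but the result may be invalid, and its projections need not be the sets one started from. We ask how far this can be repaired by adding terms in at most $k$ variables. The bivariate sets are taken from the self-thresholding angular-radial (STAR) family, or from a larger capped class. The gauge must lie between the maximum and the sum of its arguments, and have the given sets as both its faces and its projections. For every such collection, in every dimension, we determine the least $k$ up to absolute constants. It is of order $1+\sqrt{\Gamma}+\sqrt{\Theta}$, where $\Gamma$ is the weighted arboricity of the pairwise associations and $\Theta$ measures how far the coefficients $\bar\chi$ at a single component exceed $1/3$. The lower bound $\Gamma\le(k-1)^2$ is attained, with its constant, in the limit of weak pairs. Thus $d$ variables with a fixed common association need interactions among about $\sqrt d$ of them, and no correction of fixed order suffices. For $k=2$ we obtain the exact admissible region and all residual tail dependence coefficients. The same barrier at $\sqrt d$ governs the approximation of the inverted logistic gauge, with no condition on faces.

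## 1 Introduction

The joint extremes of pollutants at a monitoring station, or of flows along a river, are usually first understood two variables at a time. A risk assessment then needs one model for all the variables, and that model should not contradict the pairwise analyses. In the geometric approach to extremes, dependence is described by the limit set of the scaled sample cloud, or equivalently by its gauge function, and the limit set of a pair is a projection of the full one (Nolde, 2014; Nolde and Wadsworth, 2022).

Gauges in more than two dimensions have been built in three ways. The first derives them from parametric copulas, including vines (Simpson et al., 2021; Wadsworth and Campbell, 2024). The second uses piecewise-linear or neural functions of all the variables (Campbell and Wadsworth, 2024; Murphy-Barltrop et al., 2024). The third adds up low-dimensional pieces. The graphical models of Papastathopoulos and Wadsworth (2026) add the gauges of cliques and subtract those of separators. The STAR model of Leonelli and Gamerman (2026) subtracts pairwise deficits from the gauge of independence, so that each two-dimensional face of the limit set is a chosen bivariate set.

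Leonelli and Gamerman check the validity of their gauge on a grid. In three dimensions they find that its projections can extend well beyond its faces, and they ask how the deficits should be combined so that this does not happen. The natural additive remedy is inclusion-exclusion: restore a term for each triple, remove one for each quadruple, and stop as early as possible.

This paper determines how early any such expansion can stop, whatever the form of its terms. We keep the two design requirements of the STAR gauge: its faces are the given bivariate sets, and its limit set lies between that of independence and the unit cube. Under these requirements, terms in at most $k$ variables force

$$
\sum_{j<l}\frac{2\bar\chi_{jl}}{1+\bar\chi_{jl}}\le (k-1)^2(d-1),
$$

where $\bar\chi_{jl}$ is the coefficient of extremal association of a face (Proposition 2). For STAR pairs the factor $(k-1)^2$ cannot be reduced (Proposition 3). Matching the projections as well creates one further obstruction, which starts at $\bar\chi=1/3$. Our main result, Proposition 4, shows that up to absolute constants there are no others, for any pattern and strength of association.

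The closest precedent for the method is the approximate inclusion-exclusion theorem of Linial and Nisan (1990), in which intersections of at most $k\le\sqrt d$ events determine the probability of a union of $d$ events to within a factor of order $d/k^2$. Our lower bounds use symmetrization and Markov's inequality, as in Nisan and Szegedy (1994). We pass from set functions to gauges by a variant of the extension of Lovász (1983), and our notion of order is the analogue of $k$-additivity for capacities (Grabisch, 1997). The new parts are the matching bounds for arbitrary, non-exchangeable pairs and the exact reproduction of whole bivariate limit sets at that order. We know of no earlier bound on the interaction order of a gauge.

## 2 Gauges of bounded interaction order

Throughout, $V=\{1,\ldots,d\}$ with $d\ge3$, and $e=\{j,l\}$ denotes a pair in $V$. For $x\in[0,\infty)^d$ and $S\subseteq V$, the vector $x_S$ is $x$ with the coordinates outside $S$ set to zero, and $1_S$ is the indicator of $S$.

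### 2.1 Admissible gauges

A gauge is a continuous function $g$ on $[0,\infty)^d$, positive away from the origin and homogeneous of degree one. Its limit set is $\{g\le1\}$. The gauge of a projection is obtained by minimizing over the omitted coordinates, and the residual tail dependence coefficient of $C\subseteq V$ is given by

$$
1/\eta_C=\min\{g(x):x_j\ge1\text{ for }j\in C\}
$$

(Nolde and Wadsworth, 2022). We call $g$ *admissible* if

$$
\max_jx_j\le g(x)\le\|x\|_1. \tag{1}
$$

The first inequality is imposed by exponential margins. The second says that the limit set contains that of independence. Every admissible gauge is the gauge of a STAR distribution, with tail scale $1/g$ on the simplex (Leonelli and Gamerman, 2026, Section S1.2).

### 2.2 Pairwise deficits

For each pair we are given a bivariate gauge $g_e(a,b)=a+b-D_e(a,b)$, and we write $c_e=D_e(1,1)$. We assume throughout that the deficits are *capped*,

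$$
0\le D_e(a,b)\le c_e\min(a,b),\qquad c_e\le1, \tag{2}
$$

and not all zero. The bivariate coefficients are then $\eta_e=1/(2-c_e)$ and $\bar\chi_e=2\eta_e-1$, so that $c_e=2\bar\chi_e/(1+\bar\chi_e)$.

The STAR family is capped. Its deficit is $(a+b)(1-1/\sigma)$, where $\sigma=1+\bar\chi\tau^{1+\nu}$, $\tau=\min(a,b)/\max(a,b)$, $\bar\chi\in[0,1]$, and $\nu$ is a positive function of the angle. Since $\sigma\le1+\bar\chi\tau$,

$$
D(a,b)\le\min(a,b)\,\frac{\bar\chi(1+\tau)}{1+\bar\chi\tau}\le\min(a,b)\,\frac{2\bar\chi}{1+\bar\chi},
$$

with equality on the diagonal.

With $c(U)=\sum_{e\subseteq U}c_e$, our bounds depend on three numbers:

$$
\gamma=\max_ec_e,\qquad \Gamma=\max_{|U|\ge2}\frac{c(U)}{|U|-1},\qquad \Theta=\max_j\sum_{l\ne j}(2c_{jl}-1)_+ .
$$

The second is the weighted fractional arboricity of the pairs. The third vanishes exactly when every $\bar\chi_e$ is at most $1/3$.

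### 2.3 Order and faithfulness

A function has *order $k$* if it is a sum of real functions, each depending on at most $k$ coordinates. No sign or regularity is required of the summands. The class includes every truncated inclusion-exclusion formula, and every graphical gauge with cliques of size at most $k$.

A gauge *has the given faces* if $g(x_e)=g_e(x_j,x_l)$ for all $x$ and $e$. It is *faithful* if it is admissible, has the given faces, and satisfies

$$
g(x)\ge g_e(x_j,x_l)\qquad\text{for all }x\text{ and }e. \tag{3}
$$

Given the faces, (3) says precisely that every bivariate projection is the given limit set. Faithful gauges exist, since $\max_eg_e$ is one. We write $k^*$ for the least order of a faithful gauge.

## 3 Bounds on the interaction order

### 3.1 Order two

We first solve the model of Leonelli and Gamerman (2026),

$$
g_+(x)=\|x\|_1-\sum_eD_e(x_j,x_l).
$$

All proofs are in Section S1.

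**Proposition 1.** *Under (2), $g_+$ is the only function of order two with the given faces.*

*(a) It is admissible if and only if $\Gamma\le1$.*

*(b) In that case, for every nonempty $C\subseteq V$,*

$$
1/\eta_C=\min_{S\supseteq C}\{|S|-c(S)\}, \tag{4}
$$

*and the maximal sets with $\eta_C=1$ form a partition of $V$.*

*(c) It is faithful if and only if $c(S)\le|S|-2+c_e$ for all $e\subseteq S\subseteq V$.*

The condition $\Gamma\le1$ describes the forest polytope of Edmonds (1971), and its sufficiency is the analogue for gauges of the spanning tree bound of Hunter (1976). Neither admissibility nor any $\eta_C$ depends on the functions $\nu$. Both reduce to submodular minimization, which takes polynomial time (Lovász, 1983), so no grid on the simplex is needed.

The proposition also shows how little room order two leaves. With a common $\bar\chi$, the gauge $g_+$ is admissible exactly when $\bar\chi\le1/(d-1)$, and faithful exactly when $\bar\chi\le1/d$.

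### 3.2 Lower bounds at every order

Higher-order terms enlarge the forest polytope by at most a quadratic factor.

**Proposition 2.** *Assume (2), and let $g$ be a gauge of order $k$ with the given faces.*

*(a) If $g$ is admissible, then $\Gamma\le(k-1)^2$.*

*(b) If $g$ is faithful, then also $\Theta\le6(k-1)^2$.*

*(c) If (1) is replaced by $g(x)\le L\|x\|_1$ for a constant $L$, then $\Gamma\le2L(k-1)^2$.*

Part (a) is an obstruction from dense groups of associated variables. Part (b) comes from a single variable that is strongly associated with many others. Part (c) shows that relaxing (1) by a constant factor does not remove the first obstruction.

### 3.3 Matching constructions

For weak pairs the bound in Proposition 2(a) is attained almost exactly, and the projections come at no further cost.

**Proposition 3.** *Assume (2) with $\gamma<1/3$, that is, with every $\bar\chi_e<1/5$. Then*

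$$
1+\big\lceil\sqrt{\Gamma}\,\big\rceil\le k^*\le1+\Big\lceil\sqrt{\Gamma/(1-3\gamma)}\,\Big\rceil .
$$

The vectors $(c_e)$ attainable at order $k$ therefore lie in $(k-1)^2$ times the forest polytope, and fill it up to the factor $1-3\gamma$. The two bounds can coincide: for $1000$ variables with common $\bar\chi=0.02$, the least order is exactly six.

Decomposable graphical gauges do not reach this quadratic growth. If their cliques have size at most $k$, any set $U$ contains at most $(k-1)(|U|-1)$ edges of the graph, and only edges can carry a face deficit. Hence $\Gamma\le\gamma(k-1)$ for such a gauge with the given faces.

The main result covers pairs of any strength, including the boundary $\bar\chi_e=1$.

**Proposition 4.** *For every $d\ge3$ and every collection of deficits satisfying (2),*

$$
1+\max\big\{\sqrt\Gamma,\sqrt{\Theta/6}\big\}\le k^*\le15+\pi\sqrt\Gamma+9\sqrt\Theta .
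$$

*If every $\bar\chi_e\le1/3$, then $k^*\le1+\lceil\pi\sqrt\Gamma\,\rceil$.*

The dimension enters only through $\Gamma$ and $\Theta$, and there are no logarithmic factors. Table 1 evaluates the bounds. The star, in which one variable is associated with all the others and the remaining deficits vanish, shows a sharp transition. Order two is enough in every dimension when $\bar\chi\le1/3$, by Proposition 1(c). For any fixed larger value, the order grows like $\sqrt d$.

*Table 1. Least order of a faithful gauge. Here $c=2\bar\chi/(1+\bar\chi)$, and $\asymp$ means equality up to absolute constant factors.*

| Structure | $\Gamma$ | $\Theta$ | $k^*$ |
|---|---|---|---|
| All pairs equal | $cd/2$ | $(2c-1)_+(d-1)$ | $\asymp1+\sqrt{\bar\chi d}$ |
| Star, $\bar\chi\le1/3$ | $c$ | $0$ | $2$ |
| Star, $\bar\chi>1/3$ | $c$ | $(2c-1)(d-1)$ | $\asymp1+\sqrt{(3\bar\chi-1)d}$ |
| At most $b$ associated partners per variable | $\le b$ | $\le b$ | $O(\sqrt b)$ |

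### 3.4 Approximation

The barrier is not only a consequence of asking for exact faces. Let $g_\alpha(x)=(\sum_jx_j^{1/\alpha})^\alpha$ be the inverted logistic gauge. The next result transfers the theorem of Linial and Nisan (1990) to this setting. It imposes neither (1) nor any face condition on the approximating gauge.

**Proposition 5.** *Let $0<\alpha<1$ and $2\le k\le\sqrt d$. Let $K^*$ be the infimum of the $K$ for which some gauge $g$ of order $k$ satisfies $g_\alpha\le g\le Kg_\alpha$. Then*

$$
\tfrac14\,(d/k^2)^{1-\alpha}\le K^*\le4\,(d/k^2)^{1-\alpha}.
$$

A gauge is an exponential decay rate of the density. Any model of fixed order therefore misstates the inverted logistic rate, in some direction, by a factor that grows as a power of $d$.

## 4 Application: three variables

For $d=3$ and admissible $g_+$, formula (4) reads

$$
1/\eta_{13}=2-c_{13}-(c_{12}+c_{23}-1)_+ .
$$

The coefficient of a pair is thus inflated exactly when the other two deficits sum to more than one, and it then equals $\eta_{123}$. For $(\bar\chi_{12},\bar\chi_{13},\bar\chi_{23})=(0.6,0.2,0.2)$ this gives $\eta_{13}=12/19$. For $(0.5,0.4,0.4)$ it gives $21/25$ for every pair. These are the values $0.632$ and $0.840$ that Leonelli and Gamerman (2026) report.

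In their Beijing analysis, the two particulate series have a posterior median $\bar\chi_{12}=0.82$. At that value, one ozone pair is inflated as soon as the coefficient of the other exceeds about $0.05$. This agrees with their finding that fine particulate matter and ozone receive the same coefficient as the triple.

One additional term removes the inflation. Let $r_{(1)}(x)$ and $r_{(2)}(x)$ be the two largest of the three ratios $D_e(x_j,x_l)/\min(x_j,x_l)$, with $0/0=0$, and set

$$
g(x)=g_+(x)+\{r_{(1)}(x)+r_{(2)}(x)-1\}_+\min(x_1,x_2,x_3). \tag{5}
$$

This gauge is faithful for all parameter values (Section S1.4), and it equals $g_+$ whenever $g_+$ is already faithful. Each $\bar\chi_e$ is again the coefficient of its pair, so priors with atoms at zero and one can be placed on the three pairs independently. We have not refitted the data.

## 5 Discussion

Within the requirements of the STAR construction, the pairwise gauge cannot be repaired by corrections of any fixed order. The order needed is, up to absolute constants, $1+\sqrt\Gamma+\sqrt\Theta$. A model for many strongly associated variables must use high-order interactions or give up one of the requirements.

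The results have limitations. First, order measures additive structure and not computing time: the gauge $\max_eg_e$ is faithful and cheap to evaluate. Second, Propositions 2 to 4 prescribe the faces and bound the gauge from above. They do not apply to the Gaussian gauge, which has order two but whose faces differ from its projections. Some upper bound is necessary, since without one order three suffices (Section S1.4). Third, the constructions use the cap (2), and they are designed to minimize the order, not to fit dependence among three or more variables. Finally, we have identified the best constant only for weak pairs.

## References

Campbell, R. and Wadsworth, J. L. (2024). Piecewise-linear modeling of multivariate geometric extremes. arXiv:2412.05195.

Edmonds, J. (1971). Matroids and the greedy algorithm. *Mathematical Programming*, 1, 127–136.

Grabisch, M. (1997). $k$-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems*, 92, 167–189.

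Hunter, D. (1976). An upper bound for the probability of a union. *Journal of Applied Probability*, 13, 597–603.

Leonelli, M. and Gamerman, D. (2026). Self-thresholding angular-radial models of extremal dependence. arXiv:2610.33238.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*, 10, 349–365.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 235–257. Springer.

Murphy-Barltrop, C. J. R., Majumder, R. and Richards, J. (2024). Deep learning of multivariate extremes via a geometric representation. arXiv:2406.19936.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 301–313.

Nolde, N. (2014). Geometric interpretation of the residual dependence coefficient. *Journal of Multivariate Analysis*, 123, 85–95.

Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. *Advances in Applied Probability*, 54, 688–717.

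Papastathopoulos, I. and Wadsworth, J. L. (2026). Geometric extremal graphical models and coefficients of extremal dependence on block graphs. arXiv:2601.00239.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd edition. Wiley.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Simpson, E. S., Wadsworth, J. L. and Tawn, J. A. (2021). A geometric investigation into the tail dependence of vine copulas. *Journal of Multivariate Analysis*, 184, 104736.

Wadsworth, J. L. and Campbell, R. (2024). Statistical inference for multivariate extremes via a geometric approach. *Journal of the Royal Statistical Society, Series B*, 86, 1243–1265.

# Supplementary material

## S1 Proofs

### S1.1 Preliminaries

*Set functions.* Every function on the subsets of $V$ has a unique expansion

$$
F(S)=\sum_{A\subseteq S}\mu_A,\qquad \mu_A=\sum_{B\subseteq A}(-1)^{|A|-|B|}F(B).
$$

Its degree is the largest $|A|$ with $\mu_A\ne0$. A polynomial of total degree $k$ in the indicators $1\{j\in S\}$ has degree at most $k$. So does $S\mapsto g(x_S)$, for any $x$, when $g$ has order $k$. If $U_t$ contains each element of $U$ independently with probability $t$, then

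$$
\mathbb E F(U_t)=\sum_{A\subseteq U}\mu_At^{|A|}. \tag{6}
$$

*Level sets.* For $x\ge0$, write $S_t=\{j:x_j>t\}$. Then

$$
\int_0^\infty|S_t|\,dt=\|x\|_1,\qquad\int_0^\infty1\{S_t\ne\emptyset\}\,dt=\max_jx_j,\qquad\int_0^\infty1\{A\subseteq S_t\}\,dt=\min_{j\in A}x_j .
$$

*Cited results.* We use three classical facts.

- **Markov's inequality** (Rivlin, 1990). A polynomial $h$ of degree at most $m$ with $0\le h\le H$ on $[0,1]$ has $|h'|\le m^2H$ there.
- **The forest polytope** (Edmonds, 1971). A nonnegative vector $(z_e)$ with $z(U)\le|U|-1$ for all nonempty $U$ is a convex combination of indicators of forests.
- **Bipartite integrality** (Schrijver, 1986, Chapter 19). In a bipartite graph, the edge weights in $[0,1]$ whose sums at the vertices obey integer upper bounds form a polytope with integer vertices.

*Polynomials.* With $T_m$ the Chebyshev polynomial, define for $y,u\in[0,1]$

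$$
\psi_m(y)=\frac{1-T_m(1-2y)}2,\qquad\Phi_m(y)=\frac{\psi_m(y)}{m^2y},\qquad a_m(u)=\sin^2\Big(\frac{\arcsin\sqrt u}{m}\Big).
$$

Then $\psi_m(\sin^2\varphi)=\sin^2(m\varphi)$, so $0\le\psi_m\le1$ and $\psi_m\{a_m(u)\}=u$. The Fejér kernel $\Phi_m$ is a polynomial of degree $m-1$, with $\Phi_m(0)=1$ and $0\le\Phi_m(y)\le1/(m^2y)$. From $\arcsin z\le\min\{\pi z/2,\ z/\sqrt{1-z^2}\}$ we get

$$
m^2a_m(u)\le\min\{\pi^2u/4,\ u/(1-u)\}. \tag{7}
$$

Moreover, if $y=\sum_ia_m(u_i)\le1$, then

$$
\psi_m(y)\le\sum_iu_i. \tag{8}
$$

To see this, note that $\sin(m\varphi)/\sin\varphi=\sum_{i=0}^{m-1}\cos\{(m-1-2i)\varphi\}$ is nonnegative and nonincreasing on $[0,\pi/(2m)]$. So $\Phi_m$ is nonincreasing on $[0,y_0]$, where $y_0=a_m(1)$. Beyond $y_0$ it is at most $1/(m^2y_0)=\Phi_m(y_0)$. As $a_m(u_i)\le\min(y,y_0)$, it follows that $\Phi_m(y)\le\Phi_m\{a_m(u_i)\}$. Multiplying by $m^2a_m(u_i)$ and summing gives (8).

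### S1.2 Proof of Proposition 1

*Uniqueness.* If $g$ has order two and the given faces, the expansion of $S\mapsto g(x_S)$ has $\mu_\emptyset=0$, $\mu_{\{j\}}=x_j$, $\mu_e=-D_e(x_j,x_l)$ and no other terms. Taking $S=V$ gives $g=g_+$.

*Admissibility.* Let $F(S)=|S|-c(S)$. By (2), $g_+\le\|\cdot\|_1$ and

$$
g_+(x)\ge\int_0^\infty F(S_t)\,dt,\qquad g_+(1_S)=F(S). \tag{9}
$$

The condition $\Gamma\le1$ says that $F\ge1$ on nonempty sets. It is sufficient for (1) by the inequality in (9), and necessary by the identity.

*Coefficients.* If $x_j\ge1$ on $C$, then $S_t\supseteq C$ for $t<1$. Since $F\ge0$, (9) gives $g_+(x)\ge\min_{S\supseteq C}F(S)$, with equality at the indicator of a minimizer. This proves (4).

The function $F$ is submodular because the $c_e$ are nonnegative. If $F(S)=F(S')=1$ and $S\cap S'\ne\emptyset$, then

$$
1\le F(S\cup S')\le2-F(S\cap S')\le1 .
$$

Singletons have $F=1$, so the maximal sets with $F=1$ partition $V$. By (4), they are the maximal sets with $\eta_C=1$.

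*Faithfulness.* The condition in (c) is (3) at $x=1_S$, so it is necessary. Conversely, it implies $\Gamma\le1$, and (2) gives

$$
g_+(x)-g_e(x_j,x_l)\ge\int_0^\infty\big[\,|S_t\setminus e|-c(S_t)+c_e1\{e\subseteq S_t\}\big]\,dt .
$$

The integrand is nonnegative by the condition when $e\subseteq S_t$, and by $\Gamma\le1$ otherwise. ∎

### S1.3 Proof of Proposition 2

*Dense groups.* Fix $U$ with $n=|U|\ge2$. The set function $F(S)=g(1_S)$ has degree at most $k$, with $\mu_\emptyset=0$, $\mu_{\{j\}}=1$ and $\mu_e=-c_e$. By (6),

$$
p(t)=\mathbb EF(U_t)=nt-c(U)t^2+\cdots
$$

is a polynomial of degree at most $k$. Under (1),

$$
t\le\mathbb P(U_t\ne\emptyset)\le p(t)\le\mathbb E|U_t|=nt .
$$

Thus $h(t)=\{nt-p(t)\}/\{(n-1)t\}$ is a polynomial of degree at most $k-1$ with values in $[0,1]$ on $[0,1]$. Markov's inequality gives $c(U)/(n-1)=h'(0)\le(k-1)^2$, which is (a).

For (c), take $h(t)=p(t)/(nt)$, which has values in $[0,L]$. Then $c(U)\le Ln(k-1)^2$, and $n\le2(n-1)$.

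*Strong partners.* Fix $j$, and let $U=\{l\ne j:c_{jl}>1/2\}$, $n=|U|$ and $\Theta_j=\sum_{l\in U}(2c_{jl}-1)$. Since $\Gamma>0$, part (a) gives $k\ge2$, so the claim is immediate if $n\le1$.

Otherwise, let $F(S)=g(1_{S\cup\{j\}})-1$ for $S\subseteq U$. It has degree at most $k$, and $0\le F(S)\le|S|$ by (1). The faces give $F(\{l\})=1-c_{jl}$, and (3) gives $F(\{l,l'\})\ge1-c_{ll'}$. Hence

$$
\mu_{\{l,l'\}}\ge c_{jl}+c_{jl'}-1-c_{ll'} .
$$

The polynomial $h(t)=\mathbb EF(U_t)/(nt)$ has degree at most $k-1$ and values in $[0,1]$. Summing over the pairs in $U$,

$$
\tfrac12(n-1)\Theta_j-c(U)\le nh'(0)\le n(k-1)^2 .
$$

By (a), $c(U)\le(n-1)(k-1)^2$. As $2n-1\le3(n-1)$, we obtain $\Theta_j\le6(k-1)^2$. ∎

### S1.4 From set functions to gauges

The Lovász extension of a fixed set function has piecewise-linear faces. To obtain curved faces, we let the set function depend on the point, in a way that does not raise the order.

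A *rule of degree $k$* for $(c_e)$ is a family of set functions $\Delta_r$, indexed by $r\in\prod_e[0,c_e]$, with three properties:

1. $\Delta_r(S)$ is a continuous function of $(r_e)_{e\subseteq S}$ alone.
2. $\Delta_r$ has degree at most $k$.
3. $\Delta_r(S)=0$ if $|S|\le1$, $\Delta_r(e)=r_e$, and $0\le\Delta_r(S)\le|S|-2+r_e$ whenever $e\subseteq S$.

**Lemma S1.** *Under (2), a rule of degree $k$ yields a faithful gauge of order $k$.*

*Proof.* Let $r_e(x)=D_e(x_j,x_l)/\min(x_j,x_l)\in[0,c_e]$, with $0/0=0$. Writing $\mu_A(r)$ for the coefficients of $\Delta_r$, define

$$
g(x)=\int_0^\infty\{|S_t|-\Delta_{r(x)}(S_t)\}\,dt=\|x\|_1-\sum_{2\le|A|\le k}\mu_A\{r(x)\}\min_{j\in A}x_j. \tag{10}
$$

By property 1, $\mu_A\{r(x)\}$ is a bounded function of $x_A$ alone. It is invariant under scaling, and continuous where $\min_{j\in A}x_j>0$. Each term of (10) is therefore continuous on the closed orthant and homogeneous of degree one, and $g$ has order $k$. Since $\mu_e(r)=r_e$, it has the given faces.

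For every $S$ and $e$,

$$
|S|-\Delta_r(S)\ge|S\cap e|-r_e1\{e\subseteq S\}.
$$

If $e\subseteq S$, this is property 3. If $S$ is empty, both sides vanish. Otherwise the right side is at most one and the left side is at least one, by property 3 and $r\le1$. Integrating over $S=S_t$ gives (3), and hence $g(x)\ge\max_jx_j$. Finally, $\Delta_r\ge0$ gives $g(x)\le\|x\|_1$. ∎

*Three variables.* For $d=3$, the choice $\Delta_r(V)=\min\{\sum_er_e,\ 1+\min_er_e\}$ defines a rule, and (10) becomes (5). By Proposition 1(c), $g_+$ is faithful exactly when the two largest $c_e$ sum to at most one. The added term then vanishes.

*No upper bound.* Nonnegativity of $\Delta_r$ was used only for $g\le\|\cdot\|_1$. The cubic $\Delta_r(S)=(3-|S|)\sum_{e\subseteq S}r_e$ has all the other properties. It gives a gauge of order three with the given faces and projections in every dimension.

### S1.5 Proof of Proposition 3

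The lower bound is Proposition 2(a). For the upper bound we construct a rule of degree $m+1$, where $m=\lceil\sqrt{\Gamma/(1-3\gamma)}\,\rceil$.

*Sharing each pair.* By Edmonds' theorem, there is a random forest that contains each $e$ with probability $c_e/\Gamma$. Root its trees. Let $\beta_{jl}$ be the probability that $l$ is the parent of $j$, given that $\{j,l\}$ is an edge, with $\beta_{jl}=1/2$ if $c_{jl}=0$. A vertex has at most one parent, so

$$
\beta_{jl}+\beta_{lj}=1,\qquad\sum_{l\ne j}\beta_{jl}c_{jl}\le\Gamma .
$$

*The rule.* Let $\theta=1-2\gamma$, which exceeds $\gamma$, and put

$$
y_j(S)=\sum_{l\in S\setminus\{j\}}a_m(\beta_{jl}r_{jl}/\theta),\qquad\Delta_r(S)=\theta\sum_{j\in S}\psi_m\{y_j(S)\}.
$$

Each $y_j$ is linear in the indicators, so properties 1 and 2 hold with degree $m+1$. The rule vanishes on sets of size at most one, and $\Delta_r(e)=(\beta_{jl}+\beta_{lj})r_e=r_e$. By (7),

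$$
y_j(S)\le\sum_{l\ne j}\frac{\beta_{jl}c_{jl}}{m^2(\theta-\gamma)}\le\frac{\Gamma}{m^2(1-3\gamma)}\le1 .
$$

*Larger sets.* Let $s=|S|\ge3$. From $0\le\psi_m\le1$ and (8),

$$
0\le\Delta_r(S)\le\min\{(1-2\gamma)s,\ \gamma s(s-1)/2\}.
$$

If $\gamma s\ge1$, the first bound is at most $s-2$. If $\gamma s<1$, the second is below $(s-1)/2\le s-2$. Property 3 follows, and Lemma S1 applies. ∎

### S1.6 Proof of Proposition 4

The lower bound is Proposition 2. For the upper bound, we first treat coefficients that are either at most $1/2$ or equal to one, and then reduce to that case by averaging.

*A special case.* Call $e$ weak if $c_e\le1/2$ and strong if $c_e=1$, and suppose that every pair is of one of these kinds. Suppose also that the weak pairs in each nonempty $U$ have total weight at most $\Gamma(|U|-1)$, and that each vertex lies in at most $N$ strong pairs, where $\Gamma>0$ and $N\ge1$. We construct a rule of degree at most

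$$
2+\pi\sqrt\Gamma+2\pi\sqrt{2N}. \tag{11}
$$

*Weak pairs.* Every nonempty $U$ has a vertex whose weak pairs within $U$ weigh at most $2\Gamma$. Order $V$ by placing such a vertex last and repeating on the remainder. Say that a weak pair is *owned* by its later vertex. Each vertex then owns weight at most $2\Gamma$.

Let $m=\lceil\pi\sqrt\Gamma\,\rceil$, and let $y_j(S)$ be the sum of $a_m(2r_e)$ over the weak pairs $e=\{j,l\}$ owned by $j$ with $l\in S$. By (7), $y_j(S)\le\pi^2\Gamma/m^2\le1$. Define

$$
u_e(S)=\begin{cases}\tfrac12m^2a_m(2r_e)\,\Phi_m\{y_j(S)\},&e\text{ weak and owned by }j,\\ r_e,&e\text{ strong}.\end{cases}
$$

Then $u_e\ge0$ and $u_e(e)=r_e$. For $j\in S$, the terms $u_e(S)$ of the weak pairs $e\subseteq S$ owned by $j$ sum to

$$
\tfrac12\psi_m\{y_j(S)\}\le\tfrac12. \tag{12}
$$

In particular, $u_e(S)\le1$ for every $e\subseteq S$.

*Damping near strong pairs.* For $e=\{j,l\}$, let

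$$
n_e(S)=\sum_{i\in S\setminus e}\big[1\{\{i,j\}\text{ strong}\}+1\{\{i,l\}\text{ strong}\}\big]\le2N .
$$

Put $M=\lceil\pi\sqrt{2N}\,\rceil$ and $\lambda=\sin^2(\pi/M)$, so that $4/M^2\le\lambda\le1/(2N)$. Let

$$
Z(n)=\Phi_M(\lambda n)\,\Phi_M(\lambda n/2).
$$

We have $Z(0)=1$, and $Z(1)=Z(2)=0$ because $\Phi_M(\lambda)=0$. Also $0\le Z(n)\le1/(8n^2)$ for $1\le n\le2N$. For integers $0\le n\le2N$, therefore,

$$
Z(n)\le\frac1{n+1},\qquad\text{and}\qquad Z(n)\le\frac1{72}\ \text{ if }n\ge1. \tag{13}
$$

The rule is

$$
\Delta_r(S)=\sum_{e\subseteq S}u_e(S)\,Z\{n_e(S)\}.
$$

It is nonnegative, satisfies property 1, and has the required values when $|S|\le2$. Its degree is at most $2+(m-1)+2(M-1)$, which is bounded by (11).

*Larger sets.* It remains to show that $\Delta_r(S)\le s-2$ when $s=|S|\ge3$. If $S$ contains no strong pair, its earliest vertex owns no pair in $S$, so (12) gives $\Delta_r(S)\le(s-1)/2\le s-2$. Suppose now that $S$ contains a strong pair.

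- If $s=3$, the other two pairs have $n_e\in\{1,2\}$ and contribute nothing. So $\Delta_r(S)\le1$.
- If $s=4$ and all six pairs have $n_e\ge1$, then $\Delta_r(S)\le6/72$. If instead some $n_e=0$, the strong pairs in $S$ are among $e$ and $S\setminus e$. The four remaining pairs then each meet one or two strong pairs and contribute nothing, so $\Delta_r(S)\le2$.
- If $s\ge5$, charge each weak term to its owner, and half of each strong term to each of its vertices. A vertex in no strong pair of $S$ receives at most $1/2$, by (12). Consider a vertex in $i\ge1$ strong pairs of $S$. Each of them has $n_e\ge i-1$, and each weak pair that the vertex owns has $n_e\ge1$. By (12) and (13), it receives at most $1/2+1/144$. Hence $\Delta_r(S)\le s(1/2+1/144)\le s-2$.

This completes the special case. When there are no strong pairs, every factor $Z\{n_e(S)\}$ equals one and the degree is at most $m+1$. With Lemma S1, that proves the last statement of the proposition.

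*General coefficients.* Let $\mathcal E=\{e:c_e>1/2\}$, and give $e\in\mathcal E$ the weight $2c_e-1$. Regard $\{j,l\}$, with $j<l$, as an edge from a left copy of $j$ to a right copy of $l$. At each copy, impose as an upper bound the ceiling of its total weight. By bipartite integrality, there is a random $z\in\{0,1\}^{\mathcal E}$ with $\mathbb Ez_e=2c_e-1$ that always obeys these bounds. Each element of $V$ then lies in at most $N=\Theta+2$ pairs with $z_e=1$.

For $e\in\mathcal E$, put

$$
c^z_e=(1+z_e)/2,\qquad r^z_e=r_ec^z_e/c_e,
$$

and leave $c_e$ and $r_e$ unchanged elsewhere. Then $0\le r_e^z\le c_e^z$ and $\mathbb Er^z_e=r_e$. The weak coefficients of $c^z$ are no larger than the corresponding ones of $c$. The special case therefore supplies a rule $\Delta^z$ for $c^z$, with the original $\Gamma$ in (11).

The three properties of a rule are preserved by averaging, so $\Delta_r=\mathbb E\,\Delta^z_{r^z}$ is a rule for $c$. Its degree is at most

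$$
2+\pi\sqrt\Gamma+2\pi\sqrt{2\Theta+4}\le15+\pi\sqrt\Gamma+9\sqrt\Theta ,
$$

and Lemma S1 completes the proof. ∎

### S1.7 Proof of Proposition 5

*Lower bound.* Suppose that $g$ has order $k$ and $g_\alpha\le g\le Kg_\alpha$. With $U=V$, the polynomial $h(t)=\mathbb Eg(1_{U_t})/(dt)$ has degree at most $k-1$, and $h(0)=d^{-1}\sum_jg(1_{\{j\}})\ge1$. By Jensen's inequality,

$$
0\le h(t)\le K\,\mathbb E|U_t|^\alpha/(dt)\le K(dt)^{\alpha-1}.
$$

Let $H\ge1$ be the maximum of $h$ on $[0,1]$, attained at $t_0$, and let $t_1=\max\{t_0,1/(2k^2)\}$. Markov's inequality gives $h(t_1)\ge H/2\ge1/2$. Therefore

$$
K\ge\tfrac12\{d/(2k^2)\}^{1-\alpha}\ge\tfrac14(d/k^2)^{1-\alpha}.
$$

*Upper bound.* Let $b=k^2$ and $\zeta=T_k\{(b+1)/(b-1)\}$. Since $T_k$ is convex on $[1,\infty)$ with $T_k'(1)=k^2$, we have $\zeta\ge3$. Following Linial and Nisan (1990), take

$$
P(s)=\frac{\zeta-T_k\{(b+1-2s)/(b-1)\}}{\zeta-1},
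$$

so that $P(0)=0$ and $1\le P\le2$ on $[1,b]$.

Split $V$ into $J=\lceil d/b\rceil\le2d/b$ blocks $B$ of size at most $b$, and set

$$
Q_B(x)=\int_0^\infty P(|S_t\cap B|)\,dt .
$$

This is a linear combination of minima of at most $k$ coordinates. It lies between $\max_{j\in B}x_j$ and twice that value.

Let $Y_1,\ldots,Y_d$ be independent Fréchet variables of index $1/\alpha$, scaled to have mean one. Max-stability gives $\mathbb E\max_{j\in B}x_jY_j=g_\alpha(x_B)$. Hence

$$
g(x)=\sum_B\mathbb E\,Q_B(x_1Y_1,\ldots,x_dY_d)
$$

is a gauge of order $k$. By the triangle and Hölder inequalities,

$$
g_\alpha(x)\le\sum_Bg_\alpha(x_B)\le g(x)\le2\sum_Bg_\alpha(x_B)\le2J^{1-\alpha}g_\alpha(x)\le4(d/k^2)^{1-\alpha}g_\alpha(x).\qquad∎
$$
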